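# Learning One-Hidden-Layer ReLU Networks with Low-Precision Weights in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a signed sum of $k$ ReLUs from Gaussian examples in $\mathbb R^d$ is a basic problem in the theory of neural networks. The best known algorithm takes time $(dk/\varepsilon)^{O(k)}$, and for real weights this exponent is optimal among correlational statistical query algorithms. For weights with few bits, the known lower bound is only $d^{\Omega(\log k)}$. We close this exponential gap. If the hidden weights take $q$ values, we learn the network from noisy labels in time $(dk/\varepsilon)^{O(q^2\log k)}$. The values may be unknown, and we make no assumption on signs, separation or rank. For non-parallel integer weights we also allow biases, recover the hidden directions exactly, and depend polynomially on $1/\varepsilon$. A statistical query lower bound shows that the exponent $q^{\Theta(1)}\log k$ is the right one. For $\pm1$ weights, our sample complexity grows with the dimension as $d^{\frac12\log_2k+O(1)}$, and we prove a matching low-degree lower bound.

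## 1 Introduction

In the problem of learning one-hidden-layer networks, we see labels of Gaussian inputs and must approximate the unknown linear combination of $k$ ReLUs that generated them. When the hidden weight vectors are well conditioned, tensor methods solve the problem in polynomial time [JSA15, ATV21]. The difficulty in the worst case is that neurons with opposite output signs can cancel each other in all low-order moments.

Two lower bounds quantify this cancellation for correlational statistical query (CSQ) algorithms. Goel et al. [GGJKK20] proved a bound of $d^{\Omega(\log k)}$, using weights in $\{-1,0,1\}$ up to scaling. Diakonikolas et al. [DKKZ20] proved a bound of $d^{\Omega(k)}$, using $\Theta(k)$ equally spaced directions in a hidden plane. The second bound was later matched by an algorithm [DK24].

A plane contains only a bounded number of directions of bounded precision, so the second construction needs precision that grows with the width. Binary, ternary and other low-precision weights are widely used in practice [CBD15, MWM+24]. For such networks the exponent of $d$ could, to our knowledge, lie anywhere between $\log k$ and $k$. We show that it is $\Theta(\log k)$ at every fixed precision.

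### 1.1 Formal Problem Statement and Relevant Works

Let $d,k\ge2$, $\sigma\ge1$ and $0<\varepsilon<1/2$. The unknown network is
$$f(x)=\sum_{j=1}^k a_j\,\mathrm{ReLU}(\langle u_j,x\rangle+b_j),\qquad u_j=\frac{w_j}{\|w_j\|},\qquad \sum_j|a_j|(1+|b_j|)\le1 .$$
We receive independent samples $(x,y)$ with
$$x\sim N(0,I_d),\qquad \mathbb E[y\mid x]=f(x),\qquad \mathbb E y^4\le\sigma^4 .$$
The noise may depend on $x$. The goal is a hypothesis $h$ with $\|h-f\|_{L^2}\le\varepsilon$ under the Gaussian measure. Only the hidden weights $w_j$ have low precision. The numbers $a_j$ and $b_j$ are real.

**Networks without biases.** The standard version of the problem has all $b_j=0$. Chen et al. [CDGKM23] solved it in polynomial time for constant $k$. The running time was improved to $(d/\varepsilon)^{O(k^2)}$ by Chen and Narayanan [CN24], and to $(dk/\varepsilon)^{O(k)}$ by Diakonikolas and Kane [DK24]. The last paper is the closest to ours. It bounds all moments of the network by the first $O(k)$, reduces the dimension, and then runs polynomial regression. For noiseless labels, [CKM21] achieves a fixed polynomial in $d$, at a cost exponential in $k$ and $1/\varepsilon$.

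Recent work gives polynomial time when all output weights are positive [DDWZ26, Zhe26], or when only a constant number are negative [Few26]. These results limit cancellation through the signs. We allow arbitrary signs, and replace the exponent $k$ by $O(\log k)$ at fixed precision.

**Networks with biases.** Awasthi, Tang and Vijayaraghavan [ATV21] handle biases when a tensor power of the weight matrix is well conditioned, as it is for randomly perturbed weights. We give a worst-case guarantee for integer weights, assuming only that no two neurons are parallel.

### 1.2 Other Related Work

Our structural theorem uses a halving argument. In its simplest form, restricting repeatedly to the minority value of a coordinate isolates one of $k$ binary vectors in $\log_2 k$ steps. This argument is used for population recovery by Wigderson and Yehudayoff [WY16], and for support recovery in mixtures by Gandikota, Mazumdar and Pal [GMP21, Theorem 2]. Chen and Moitra [CM19] show that moments of logarithmic order determine mixtures of subcubes. We need a version on the sphere whose bounds depend neither on the dimension nor on the gaps between weight values.

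Our predictor extends a sequence of moments, as in Prony's method and flat extension theorems [LM09]. It solves for all steps of a recursion in a single convex program. A similar device appears for low-rank sequence models in [GLS25]. The unfolding estimator that finds the relevant subspace follows [MR14, DLB25]. Our hard instances extend the construction of [GGJKK20] to larger alphabets, and we analyze them in the statistical query model [Kea98] and the sample-wise low-degree model [BBHLS21].

**Organization.** Section 2 gives the background, the techniques and the results. Section 3 proves the theorems using two lemmas about moments. These lemmas are proved in Sections 4 and 5.

## 2 Our Techniques and Results

### 2.1 Preliminaries

**Notations:** Let $W=\mathrm{span}(u_1,\dots,u_k)$ and $X=\{\pm u_1,\dots,\pm u_k\}$. We write $P_V$ for the orthogonal projection onto a subspace $V$, and $\nu(p)=\int p\,d\nu$ for a signed measure $\nu$. Running times count real arithmetic operations.

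**Polynomials:** For $p(u)=\sum_t\langle A_t,u^{\otimes t}\rangle$ with symmetric tensors $A_t$, put $\|p\|=(\sum_t\|A_t\|_F^2)^{1/2}$. Symmetrization and projection do not increase the Frobenius norm. Hence
$$\|\langle v,\cdot\rangle\, p\|\le\|v\|\|p\|,\qquad \|pp'\|\le\sqrt{\deg p+1}\,\|p\|\|p'\|,\qquad \|p\circ P_V\|\le\|p\|. \tag{1}$$

**Lemma 1 (Markov–Kellogg inequality [Kel28]).** *If a polynomial $\psi$ of degree at most $D$ satisfies $|\psi|\le1$ on a Euclidean unit ball, then $\|\nabla\psi\|\le D^2$ on that ball.*

Let $T_t$ and $U_t$ be the Chebyshev polynomials of the first and second kind. On $[-1,1]$ we have $|T_t|\le1$ and $|U_t|\le t+1$. The classical expansion
$$|z|=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j+1}}{4j^2-1}T_{2j}(z)=:\sum_t\beta_tT_t(z)$$
gives, for even $D$,
$$\sum_t|\beta_t|\le2,\qquad \Big||z|-\sum_{t\le D}\beta_tT_t(z)\Big|\le\frac1D\quad\text{on }[-1,1]. \tag{2}$$

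**Hermite tensors:** Let $\mathrm{He}_t$ be the probabilists' Hermite polynomial. Let $H_t(x)$ be the symmetric tensor with $\langle H_t(x),u^{\otimes t}\rangle=\mathrm{He}_t(\langle u,x\rangle)/\sqrt{t!}$ for unit $u$. Then
$$\mathbb E[yH_t(x)]=\sum_ja_jc_t(b_j)u_j^{\otimes t}, \tag{3}$$
where $c_t(b)$ is the $t$-th normalized Hermite coefficient of $\mathrm{ReLU}(\cdot+b)$. For $t\ge2$ we have $|c_t(b)|\le1$, and integration by parts gives
$$c_t(b)=\frac{\mathrm{He}_{t-2}(-b)\,e^{-b^2/2}}{\sqrt{2\pi\,t!}} .$$
Write $c_t=c_t(0)$. Then $c_0^2=1/(2\pi)$, and $c_t^2\ge1/(2\pi t^3)$ for even $t\ge2$. By Cauchy–Schwarz and Gaussian hypercontractivity, every tensor $A$ satisfies
$$\mathbb E\langle yH_t(x),A\rangle^2\le3^t\sigma^2\|A\|_F^2. \tag{4}$$

### 2.2 Our Techniques

Since $\mathrm{ReLU}(z)=(z+|z|)/2$, a network without biases can be written as
$$f(x)=\langle\mu,x\rangle+\tfrac12\,\nu_f\big(|\langle x,\cdot\rangle|\big),\qquad \mu=\mathbb E[yx],\qquad \nu_f=\sum_j\frac{a_j}2(\delta_{u_j}+\delta_{-u_j}). \tag{5}$$
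The odd moments of $\nu_f$ vanish, and (3) gives the even ones. Approximating $f$ requires moments of order $\mathrm{poly}(k/\varepsilon)$, but we can afford to estimate only those of order $O(\log k)$. Two definitions connect these scales.

**Definition 1 ($R$-quantized).** Let $R\ge2$. The directions $u_1,\dots,u_k$ are *$R$-quantized* if there is an orthonormal basis with the following property. For any two coordinates $i\ne i'$, the $k$ points $((u_j)_i,(u_j)_{i'})$ lie on at most $R$ lines through the origin.

Weights in $\{\pm1\}$ give $R=2$, and weights in $\{-1,0,1\}$ give $R=4$. If each coordinate of the $w_j$ takes at most $q$ real values, we may take $R=q^2$.

**Definition 2 ($r$-reducible).** Let $1\le r\le k$ and put $B_D=(2kD)^{4r}$. The directions are *$r$-reducible* if the following holds for every $D\ge1$. Each polynomial of degree at most $D$ that is bounded by $1$ on the unit ball of $W$ agrees on $X$ with a polynomial $p$ such that $\deg p\le r$ and $\|p\|\le B_D$.

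**Quantized directions are reducible:** Each pair of coordinates supplies a linear form that vanishes on a $1/R$ fraction of the directions. We choose such forms so that they span, with bounded coefficients, all forms vanishing at some point $z$. On the sphere, any polynomial is then an affine function of $\langle z,u\rangle$ plus multiples of the chosen forms. Each multiplier has to be matched only where its form is nonzero. So one unit of degree removes a $1/R$ fraction of the points.

**Reducible directions are learnable:** Two directions can be arbitrarily close, so we cannot hope to recover them individually. Regression in a $k$-dimensional subspace is also unavailable, because it takes time exponential in $k$.

Instead we use the three-term recurrence of the polynomials $T_t(\langle\xi,u\rangle)$. We look for polynomials of degree $r$ that obey this recurrence as far as the estimated moments can tell. Reducibility shows both that a solution exists and that every solution predicts the high-order moments. Solving one step at a time could multiply the error at each step. We solve all steps together, so that the errors only add.

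### 2.3 Our Results

The algorithms are given $k,r,\sigma,\varepsilon$, and in Theorem 3 also $Q$.

**Theorem 1.** *Let $f$ have no biases and $r$-reducible directions. Algorithm 1 uses $\sigma^2d^{r/2+1}(k/\varepsilon)^{O(r)}$ samples and time $\sigma^2(dk/\varepsilon)^{O(r)}$. With probability at least $9/10$ it outputs $h$ with $\|h-f\|_{L^2}\le\varepsilon$. The hypothesis can be evaluated in time $d\,(k/\varepsilon)^{O(r)}$.*

Low precision forces $r$ to be small.

**Theorem 2.** *Any $k$ directions that are $R$-quantized are $r$-reducible for*
$$r=r(k,R):=\min\Big\{k,\;1+\Big\lfloor\frac{\ln k}{\ln(R/(R-1))}\Big\rfloor\Big\}\le1+R\ln k .$$

**Corollary 1.** *Networks without biases whose hidden weights take at most $q$ unknown real values are learnable in time $\sigma^2(dk/\varepsilon)^{O(q^2\log k)}$. For weights in $\{\pm1\}$, it suffices to take $\sigma^2d^{(\lfloor\log_2k\rfloor+3)/2}(k/\varepsilon)^{O(\log k)}$ samples.*

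*Proof.* Apply Theorems 1 and 2 with $R=q^2$ and with $R=2$, respectively. ∎

For integer weights we obtain more.

**Theorem 3.** *Let $w_1,\dots,w_k\in\{-Q,\dots,Q\}^d$ be pairwise non-parallel, allow real biases, and let $r=r(k,(2Q+1)^2)$. There is an algorithm with sample and time complexity $\sigma^2(dkQ)^{O(r)}\varepsilon^{-O(1)}$ that outputs the following with probability at least $9/10$.*

1. *A list of integer vectors, each parallel to some $w_j$. It contains a vector parallel to $w_j$ whenever $|a_j|\ge\varepsilon/(8k)$ and $|b_j|\le2\sqrt{\ln(8/\varepsilon)}$.*
2. *A one-hidden-layer ReLU network $h$ of width $\mathrm{poly}(d,k,1/\varepsilon)$ with $\|h-f\|_{L^2}\le\varepsilon$.*

We now state the lower bounds. A *statistical query* of tolerance $\tau$ returns $\mathbb E\,\phi(x,y)$ to within $\tau$, for a chosen $\phi$ with values in $[-1,1]$. A *correlational* query returns $\mathbb E[y\phi(x)]$ to within $\tau$, for a chosen $\phi$ with $\|\phi\|_{L^2}\le1$. A statistic has *sample-wise degree* $\ell$ if it is a sum of functions that each depend on at most $\ell$ samples. This includes all polynomials of degree $\ell$ in the data.

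**Theorem 4.** *Let $G=\{\pm1\}$ or $G=\{-Q,\dots,Q\}$, and let $q=|G|$ and $k\ge2q$. Put*
$$s=\lfloor\log_q(k/2)\rfloor,\qquad\rho=(q-1)s,$$
*and let $d=(s+1)n\ge3$ for an integer $n$. There is a family of networks $f_v$ without biases, of width at most $k$, with weights in $G^d$ and a common norm $\|f_v\|_{L^2}\ge k^{-O(1)}$, with the following properties. Let $v$ be uniform, and let $y\in\{\pm\|x\|\}$ have conditional mean $f_v(x)$, so that we may take $\sigma^2=d+1$.*

1. *Against a suitable oracle, an algorithm making $S$ statistical queries of tolerance $\tau$ achieves $\|h-f_v\|_{L^2}\le\|f_v\|_{L^2}/2$ with probability at most*
$$\big(S/\tau^2+k^{O(1)}\big)\sqrt{s+1}\,(2\rho/n)^{\rho/2}.$$
*The same holds for correlational queries on noiseless labels.*
2. *Let $\mathbb P_1$ be the law of $N$ samples, and let $\mathbb P_0$ be their law when the signs of the labels are independent and uniform. Put $\kappa=(N/d)(\rho\ell/n)^{\rho/2}$. Every statistic $\Psi$ of sample-wise degree $\ell$ satisfies*
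$$(\mathbb E_1\Psi-\mathbb E_0\Psi)^2\le(s+1)(e^\kappa-1)\,\mathrm{Var}_0\Psi .$$

**Discussion on the Exponent:** Fix $q$, let $2q\le k\le\mathrm{poly}(d)$, and let $d\to\infty$. By part 1, learning to accuracy $k^{-O(1)}$ requires $S/\tau^2\ge d^{(1/2-o(1))\rho}$, where $\rho=\Omega(q\log k/\log q)$. Thus the exponent in Corollary 1 has the optimal dependence on $k$. Its dependence on $q$ is optimal up to a polynomial.

For $\pm1$ weights and fixed $k$, part 2 shows that tests of degree $d^{o(1)}$ need $\sigma^2d^{(\lfloor\log_2k\rfloor-1)/2-o(1)}$ samples even to detect the network. This matches the exponent in Corollary 1 up to an additive $2$.

Any $k$ directions are $k$-quantized. So Theorem 1 also recovers the running time of [DK24] for real weights, with $\sigma^2d^{k/2+1}(k/\varepsilon)^{O(k)}$ samples.

**Remark (Scope).** The lower bounds concern the stated models of computation. Except in the correlational case, they use noise that depends on $x$. The hypothesis in Theorem 1 is not itself a ReLU network. Theorem 3 excludes parallel neurons because $k$ of them with different biases can cancel the first $k-1$ Hermite coefficients.

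## 3 Detailed Proofs and Algorithms

Let $\nu$ be a signed measure on $X$ and let $V$ be a subspace of $\mathbb R^d$. A *$\delta$-estimate of $\nu$ on $V$* is a linear functional $\hat\nu$ on polynomials of degree at most $2r+1$ such that
$$\hat\nu(\Phi)=\hat\nu(\Phi\circ P_V),\qquad|\hat\nu(\Phi)-\nu(\Phi)|\le\delta\|\Phi\|\qquad\text{for all }\Phi .$$
Equivalently, it is a list of symmetric tensors in $V^{\otimes t}$, for $t\le2r+1$, whose total squared Frobenius distance from the moments of $\nu$ is at most $\delta^2$.

Both of the following lemmas assume that the directions are $r$-reducible. The first, proved in Section 4, is the main subroutine of both learning algorithms.

**Lemma 2.** *Given a $\delta$-estimate of $\nu$ on $V$, an integer $D\ge2$ and $\xi\in\mathbb R^d$, Algorithm 3 computes numbers $m_0,\dots,m_D$ in time $d\cdot\mathrm{poly}(D,(\dim V+1)^r)$. If $\|P_{V+W}\xi\|\le1$, then*
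$$\big|m_t-\nu\big(T_t(\langle\xi,\cdot\rangle)\big)\big|\le B_D^3\,\delta\qquad(0\le t\le D).$$

The second is proved in Section 5.

**Lemma 3.** *Let $f$ have no biases and let $0<\delta<1$. From $\sigma^2d^{r/2+1}k^{O(r)}\delta^{-4}$ samples, in time $\sigma^2(dk)^{O(r)}\delta^{-4}$, we can compute with probability $19/20$ a subspace $V$ of dimension at most $k$ and a $\delta$-estimate of $\nu_f$ on $V$.*

### 3.1 Learning networks with $r$-reducible directions

**Algorithm 1: Learn without biases**

1. Set $L=Ck/\varepsilon$ for a large absolute constant $C$. Choose an even $D\in[4L/\varepsilon,8L/\varepsilon]$ and set $\delta=\varepsilon/(8LB_D^3)$.
2. Let $\hat\mu$ be the average of $yx$ over $C\sigma^2d/\varepsilon^2$ samples. Obtain $V$ and $\hat\nu$ from Lemma 3.
3. To evaluate the hypothesis at $x$, run Algorithm 3 with $\xi=x/L$. Let $\hat g(x)$ be $\frac L2\sum_{t\le D}\beta_tm_t$, clipped to $[-L,L]$. Return $h(x)=\langle\hat\mu,x\rangle+\hat g(x)$.

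*Proof of Theorem 1.* We have $1/\delta=(k/\varepsilon)^{O(r)}$, so Lemmas 2 and 3 give the complexity bounds. By (4) and Markov's inequality, $\|\hat\mu-\mu\|\le\varepsilon/4$ with probability $19/20$. Assume this event and the conclusion of Lemma 3.

Let $g(x)=\frac12\nu_f(|\langle x,\cdot\rangle|)$. Call $x$ *good* if $\|P_{V+W}x\|\le L$. For good $x$ we have $|\langle x/L,u\rangle|\le1$ on $X$. Since $\nu_f$ has total variation at most $1$, it follows that $|g(x)|\le L/2$, and clipping can only reduce the error. By (2) and Lemma 2,
$$|\hat g(x)-g(x)|\le\frac L2\Big(\frac1D+2B_D^3\delta\Big)\le\frac\varepsilon4 .$$

Since $\dim(V+W)\le2k$, Gaussian concentration shows that $x$ fails to be good with probability at most $e^{-L^2/8}$. Also $|\hat g|\le L$ and $\|g\|_{L^4}\le1$. By Hölder's inequality, these points contribute at most $(L+1)e^{-L^2/32}\le\varepsilon/4$ to $\|\hat g-g\|_{L^2}$. Now (5) gives $\|h-f\|_{L^2}\le3\varepsilon/4$. ∎

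### 3.2 Reducibility of $R$-quantized directions

*Proof of Theorem 2.* Let $m=\dim W\le k$, and let $e_1,\dots,e_d$ be the basis in Definition 1.

*Step 1: choosing $m$ coordinates.* We use the classical maximum-volume argument. Put $y_i=P_We_i$, so that $\sum_iy_iy_i^\top=P_W$. Among the unit vectors $y_i/\|y_i\|$ with $y_i\neq0$, choose a basis $\xi_1,\dots,\xi_m$ of $W$ with largest absolute determinant. By Cramer's rule, every $y_i/\|y_i\|$ has coefficients in $[-1,1]$ in this basis.

A unit vector $v\in W$ equals $\sum_i\langle v,y_i\rangle y_i$, and $\sum_i|\langle v,y_i\rangle|\,\|y_i\|\le\sqrt m$ by Cauchy–Schwarz. Hence the coefficients of $v$ in the basis $\xi_1,\dots,\xi_m$ are at most $\sqrt m$ in absolute value.

On $W$, each form $\langle\xi_l,\cdot\rangle$ is a multiple of a coordinate. So for $l\ne l'$, the points $(\langle\xi_l,u_j\rangle,\langle\xi_{l'},u_j\rangle)$ lie on at most $R$ lines through the origin.

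*Step 2: forms that vanish on many directions.* Fix a nonempty $J\subseteq[k]$. We construct vectors $n_1,\dots,n_{m-1}\in W$ of norm at most $2$, each orthogonal to $u_j$ for at least $|J|/R$ indices $j\in J$. We also find an index $l_0$ such that, for every $l$,
$$\xi_l=\lambda_l\xi_{l_0}+\sum_i\lambda_{li}n_i,\qquad|\lambda_l|,|\lambda_{li}|\le1. \tag{6}$$

Start with $l_0=1$ and process $l=2,\dots,m$. One of the $R$ lines for the pair $(l_0,l)$ accounts for at least $|J|/R$ indices of $J$. Divide its equation by the coefficient of larger absolute value. This gives a vector orthogonal to the corresponding $u_j$, of one of the forms
$$n_{l-1}=\xi_l-\lambda\xi_{l_0}\qquad\text{or}\qquad n_{l-1}=\xi_{l_0}-\lambda\xi_l,\qquad|\lambda|\le1 .$$
In the first case (6) holds for $l$. In the second case, substitute $\xi_{l_0}=\lambda\xi_l+n_{l-1}$ into the earlier expansions and make $l$ the new $l_0$. All coefficients remain in $[-1,1]$.

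By (6), the vectors $\xi_{l_0},n_1,\dots,n_{m-1}$ form a basis of $W$. Let $W'=\mathrm{span}(n_1,\dots,n_{m-1})$, and let $z\in W$ be a unit vector orthogonal to $W'$. Expand a unit vector of $W'$ by Step 1 and then by (6). The coefficient of $\xi_{l_0}$ must vanish. So the vector is a combination of the $n_i$ with coefficients at most $m^{3/2}$ in absolute value.

*Step 3: division on the sphere.* Let $\psi$ have degree at most $D$ and be bounded by $1$ on the unit ball of $W$. Write $u\in W$ as $sz+u'$ with $s=\langle z,u\rangle$ and $u'\in W'$.

Let $p_0(s)$ be the affine function that agrees with $\psi(sz)$ at $s=\pm1$. As a polynomial in $u$ it has $\|p_0\|\le1$. Write $\psi(sz)=p_0(s)+(1-s^2)\chi(s)$. The remainder formula for linear interpolation and two applications of Lemma 1 give $|\chi|\le D^4/2$ on $[-1,1]$.

On the unit sphere of $W$ we have $1-s^2=\|u'\|^2$, and therefore
$$\psi(u)=p_0(s)+\langle u',\Psi(u)\rangle,\qquad\Psi(u)=\chi(s)u'+\int_0^1\nabla\psi(sz+\theta u')\,d\theta .$$
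Here the gradient is taken within $W$. The map $\Psi$ is polynomial of degree at most $D$, and $\|\Psi\|\le2D^4$ on the unit ball of $W$.

Expand $\langle u',\Psi\rangle$ in an orthonormal basis of $W'$, and express each basis vector through the $n_i$. On the unit sphere of $W$ we obtain
$$\psi=p_0+\sum_{i=1}^{m-1}\langle n_i,\cdot\rangle\,\psi_i. \tag{7}$$
Each $\psi_i$ has degree at most $D$, and on the unit ball of $W$ it is bounded by $m^{3/2}\cdot\sqrt m\cdot2D^4=2m^2D^4$.

*Step 4: induction.* Say that $J\subseteq[k]$ has *depth at most $t$* if $t$ applications of the map $K\mapsto\lfloor K(1-1/R)\rfloor$ take $|J|$ to $0$. We claim that every $\psi$ as in Step 3 then agrees on $\{\pm u_j:j\in J\}$ with a polynomial of degree at most $t$ and norm at most $(4k^3D^4)^t$.

If $J$ is empty, take the zero polynomial. This covers $t=0$. Otherwise apply Steps 2 and 3 to $J$. Each set $J_i=\{j\in J:\langle n_i,u_j\rangle\ne0\}$ has depth at most $t-1$. By induction, $\psi_i$ agrees on $\{\pm u_j:j\in J_i\}$ with a polynomial $p_i$ of degree at most $t-1$ and norm at most $2m^2D^4(4k^3D^4)^{t-1}$.

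By (7), the polynomial $p=p_0+\sum_i\langle n_i,\cdot\rangle p_i$ agrees with $\psi$ on $\{\pm u_j:j\in J\}$. It has degree at most $t$, and by (1),
$$\|p\|\le1+4(m-1)m^2D^4(4k^3D^4)^{t-1}\le(4k^3D^4)^t .$$
This proves the claim. Finally, $[k]$ has depth at most $r(k,R)$, and $4k^3D^4\le(2kD)^4$. ∎

### 3.3 Recovery of integer weights in the presence of biases

Put $b_*=2\sqrt{\ln(8/\varepsilon)}$. Call neuron $j$ *significant* if $|a_j|\ge\varepsilon/(8k)$ and $|b_j|\le b_*$. We use the parameters
$$\alpha=\frac{(\varepsilon/8)^3}{k\sqrt{2\pi(2r+3)!}\,(1+b_*)^{2r}},\qquad\Delta=\frac1{dQ^2},\qquad\Delta'=\frac\Delta{200k^2\sqrt d},\qquad\zeta=\frac{\alpha\Delta}{100}.$$
Let $n=\lceil16\ln(1/\zeta)/\Delta'^2\rceil$ and $K_s(z)=(1-(z-s)^2/4)^n$. For $t\in\{2r+2,2r+3\}$, define
$$\nu_t=\sum_j\frac{a_jc_t(b_j)}2\big(\delta_{u_j}+(-1)^t\delta_{-u_j}\big).$$
This measure has total variation at most $1$. As in [ATV21], we use two consecutive orders because a bias can make one Hermite coefficient vanish.

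**Algorithm 2: Recover integer directions**

1. Draw a uniform unit vector $\xi$. Take a grid of $O(\sqrt n)$ points in $[-1,1]$ that comes within $n^{-1/2}$ of every point of $[-1,1]$.
2. For both values of $t$ and each grid point $s$, compute a vector $v_{t,s}$ within distance $\zeta$ of $\int u\,K_s(\langle\xi,u\rangle)\,d\nu_t(u)$.
3. For each $v=v_{t,s}$ with $\|v\|\ge\alpha/4$ and each $l\in\{1,\dots,Q\}$, round $l\,v/\|v\|_\infty$ to the nearest integer vector $w$. List $w$ if $w/\|w\|$ is within $\Delta/5$ of $v/\|v\|$.

*Proof of Theorem 3.*

*Significant neurons are visible.* Fix $b$ and let $\omega_i=\max(|\mathrm{He}_i(b)|,|\mathrm{He}_{i+1}(b)|)$. The recurrence $(i+1)\mathrm{He}_i(b)=b\,\mathrm{He}_{i+1}(b)-\mathrm{He}_{i+2}(b)$ gives $\omega_i\le(1+|b|)\omega_{i+1}$. Since $\omega_0\ge1$, we get $\omega_{2r}\ge(1+|b|)^{-2r}$. Hence every significant neuron has $|a_jc_t(b_j)|\ge\alpha$ for one of the two values of $t$.

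*Implementing Step 2.* By (3), the $t$-th moment of $\nu_t$ is $\mathbb E[yH_t(x)]$. Its lower moments of the same parity are partial traces of this tensor, and those of the other parity vanish. One partial trace multiplies the Frobenius norm by at most $\sqrt d$.

By (4), with probability $0.99$, we can therefore estimate all these moments to total error $\delta$ from $\sigma^2d^{O(r)}\delta^{-2}$ samples. This gives a $\delta$-estimate on $\mathbb R^d$ of each measure $\langle e_i,u\rangle\,d\nu_t(u)$, where $e_i$ is a standard basis vector.

The directions are $r$-reducible by Theorem 2, so Lemma 2 applies with $D=2n$. The Chebyshev coefficients of $K_s$ are at most $2$ in absolute value, because $0\le K_s\le1$ on $[-1,1]$. It thus suffices to take $\delta=\zeta/(2\sqrt d\,(D+1)B_D^3)$.

To bound the cost, use $x^i\le i!\,e^x$ and $r\le k$. These give $1/\alpha\le k^{O(r)}\varepsilon^{-4}$ and $(\ln(1/\alpha))^{4r}\le k^{O(r)}/\alpha$. Since $D=\mathrm{poly}(d,k,Q)\ln(1/\alpha)$, we get $1/\delta\le(dkQ)^{O(r)}\varepsilon^{-O(1)}$, as required.

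*Correctness of the list.* Non-parallel integer vectors satisfy $\|w\|^2\|w'\|^2-\langle w,w'\rangle^2\ge1$. So distinct unit vectors obtained by normalizing elements of $\{-Q,\dots,Q\}^d$ are at distance at least $\Delta$.

For a unit vector $e$ we have $\Pr[|\langle\xi,e\rangle|\le\theta]\le\theta\sqrt d$. By a union bound over at most $2k^2$ pairs, with probability $0.99$ the numbers $\langle\xi,u\rangle$, $u\in X$, are $\Delta'$-separated. Assume this.

Fix $t$ and $s$, and let $u\in X$ have the projection nearest to $s$. At every other point of $X$, the kernel $K_s$ is at most $e^{-n\Delta'^2/16}\le\zeta$. Therefore
$$\|v_{t,s}-cu\|\le2\zeta,\qquad c=\nu_t(\{u\})\,K_s(\langle\xi,u\rangle).$$

Suppose $\|v_{t,s}\|\ge\alpha/4$. Then $|c|\ge\alpha/5$, so $\|v_{t,s}/c-u\|\le\Delta/10$. Hence $v_{t,s}/\|v_{t,s}\|$ is within $\Delta/5$ of $\pm u$. By separation, any vector listed at this point is parallel to $u$.

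Moreover, some vector is listed. Let $u=\pm w_j/\|w_j\|$ and $l=\|w_j\|_\infty$. Since $\|u\|_\infty\ge d^{-1/2}$, the vector being rounded is within $Q\cdot2\sqrt d\cdot\Delta/10<1/2$ of $\pm w_j$ in every coordinate.

Now let $j$ be significant. Choose $t$ with $|a_jc_t(b_j)|\ge\alpha$, and a grid point $s$ within $n^{-1/2}\le\Delta'/4$ of $\langle\xi,u_j\rangle$. Then $u=u_j$ and $|c|\ge\frac\alpha2\cdot\frac34$, so $\|v_{t,s}\|\ge\alpha/4$. This proves part 1.

*Fitting a network.* Replace each neuron with $|a_j|<\varepsilon/(8k)$ by the constant $a_j\mathrm{ReLU}(b_j)$. The total $L^2$ error is at most $\varepsilon/8$. Replace each remaining neuron with $|b_j|>b_*$ by zero or by its affine part, according to the sign of $b_j$. This costs at most $e^{-b_*^2/4}=\varepsilon/8$ in total. Round the remaining biases toward zero to multiples of $\varepsilon/4$, at a further cost of $\varepsilon/4$.

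Thus $f$ is within $\varepsilon/2$ of a combination, with coefficient $\ell_1$ norm at most $3d$, of the features
$$1,\qquad x_1,\dots,x_d,\qquad\mathrm{ReLU}(\pm\langle u,x\rangle+b).$$
Here $u$ ranges over the at most $k$ listed directions, and $b\in\frac\varepsilon4\mathbb Z\cap[-b_*,b_*]$.

Estimate the correlation of each feature with $y$ to within $\varepsilon^2/(50d)$. With probability $0.99$, this takes $\sigma^2\mathrm{poly}(d,k,1/\varepsilon)$ fresh samples. Then minimize $\|h\|_{L^2}^2-2\hat{\mathbb E}[yh(x)]$ over the $\ell_1$ ball, to additive accuracy $\varepsilon^2/4$. This is a convex quadratic program whose matrix consists of explicit Gaussian integrals in at most two dimensions. Its solution satisfies
$$\|h-f\|_{L^2}^2\le\frac{\varepsilon^2}4+4\cdot3d\cdot\frac{\varepsilon^2}{50d}+\frac{\varepsilon^2}4\le\varepsilon^2 .$$
Affine functions are ReLU networks, so part 2 follows. ∎

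### 3.4 Lower bounds

*Proof of Theorem 4.*

*A network in $s+1$ dimensions.* For $c\in G$, put $\lambda(c)=\prod_{c'\in G\setminus\{c\}}(c-c')^{-1}$. These divided-difference weights annihilate polynomials of degree at most $q-2$. Hence the weights $\lambda_g=\prod_i\lambda(g_i)$, for $g\in G^s$, annihilate all polynomials of total degree less than $\rho$.

Let $t_0$ be the largest even integer below $\rho$. Define
$$\omega_g=\frac{(1,g)}{\|(1,g)\|},\qquad a_g\propto\lambda_g\|(1,g)\|^{t_0},\qquad\sum_g|a_g|=1,\qquad F(z)=\frac12\sum_ga_g|\langle\omega_g,z\rangle| .$$
Then $F$ is a ReLU network of width $2q^s\le k$ and total output weight $1$.

By construction $\sum_ga_g\omega_g^{\otimes t_0}=0$. Taking partial traces gives the same for all smaller even orders. Since $F$ is even, (3) shows that it has no Hermite component of degree less than $\rho$.

To bound the norm of $F$, put $Q=1$ in the binary case. For $g\ne g'$ we have $1-\langle\omega_g,\omega_{g'}\rangle^2\ge(1+sQ^2)^{-2}$. Let $t$ be the least even integer above $2(1+sQ^2)^2\ln(2q^s)$. The Gram matrix of the tensors $\omega_g^{\otimes t}$ has off-diagonal entries at most $1/(2q^s)$, so its eigenvalues are at least $1/2$. Thus
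$$1\ge\|F\|_{L^2}^2\ge\frac{c_t^2}2\sum_ga_g^2\ge\frac{c_t^2}{2q^s}\ge k^{-O(1)} .$$

*Hiding the network.* Split $x$ into blocks $x^0,\dots,x^s\in\mathbb R^n$. For $v=(v_0,\dots,v_s)$ with $v_i\in\{\pm1\}^n$, put
$$f_v(x)=F\big(\langle v_0,x^0\rangle/\sqrt n,\dots,\langle v_s,x^s\rangle/\sqrt n\big).$$
Its weight vectors are $\pm(v_0,g_1v_1,\dots,g_sv_s)\in G^d$. Also $|f_v(x)|\le\|x\|$, so the labels are well defined.

For independent uniform $v,v'$, let $\theta_i=\langle v_i,v_i'\rangle/n$ and $\theta=\max_i|\theta_i|$. In terms of the Hermite coefficients $\hat F(\gamma)$, $\gamma\in\mathbb N^{s+1}$,
$$|\langle f_v,f_{v'}\rangle|=\Big|\sum_\gamma\hat F(\gamma)^2\prod_i\theta_i^{\gamma_i}\Big|\le\theta^\rho .$$
Khintchine's inequality gives $\mathbb E|\theta_i|^p\le(p/n)^{p/2}$ for $p\ge1$. Therefore
$$\mathbb E|\langle f_v,f_{v'}\rangle|^j\le(s+1)(\rho j/n)^{\rho j/2}\qquad(j\ge1). \tag{8}$$

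*Part 1.* The operator norm of $\mathbb E_v[f_v\otimes f_v]$ is at most its Hilbert–Schmidt norm. By (8) with $j=2$, every $\phi$ with $\|\phi\|_{L^2}\le1$ satisfies
$$\mathbb E_v\langle\phi,f_v\rangle^2\le\chi:=\sqrt{s+1}\,(2\rho/n)^{\rho/2}.$$

The value of a statistical query $\phi(x,y)$ differs from its value under uniform signs by $\langle\phi',f_v\rangle$, where
$$\phi'(x)=\frac{\phi(x,\|x\|)-\phi(x,-\|x\|)}{2\|x\|},\qquad\|\phi'\|_{L^2}^2\le\frac1{d-2}\le1 .$$
A correlational query already has this form. Let the oracle return the value under uniform signs whenever that answer is valid.

Fix the algorithm's randomness, and consider the run in which it receives only these answers. By Markov's inequality, some answer is invalid for at most a fraction $S\chi/\tau^2$ of the $v$.

Let $h$ be the output of this run. If $\|h-f_v\|_{L^2}\le\|F\|_{L^2}/2$, then $\langle h/\|h\|_{L^2},f_v\rangle^2\ge\frac34\|F\|_{L^2}^2$. This holds for at most a fraction $k^{O(1)}\chi$ of the $v$. Adding the two fractions proves part 1.

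*Part 2.* The likelihood ratio is
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\sum_{I\subseteq[N]}\mathbb E_v\prod_{i\in I}\frac{\mathrm{sign}(y_i)f_v(x_i)}{\|x_i\|}.$$
The summands are orthogonal under $\mathbb P_0$, and those with $|I|>\ell$ are orthogonal to $\Psi$. By homogeneity, $\mathbb E[f_v(x)f_{v'}(x)/\|x\|^2]=\langle f_v,f_{v'}\rangle/d$. So Cauchy–Schwarz and (8) give
$$(\mathbb E_1\Psi-\mathbb E_0\Psi)^2\le\mathrm{Var}_0\Psi\sum_{j=1}^\ell\binom Nj\frac{\mathbb E\langle f_v,f_{v'}\rangle^j}{d^j}\le(s+1)\,\mathrm{Var}_0\Psi\sum_{j\ge1}\frac{\kappa^j}{j!}.\qquad∎$$

## 4 Computing $\nu(T_t(\langle\xi,\cdot\rangle))$

This section proves Lemma 2. A *polynomial on $V$* is a polynomial $p$ with $p=p\circ P_V$. For $e$ of degree at most $r+1$, put
$$[e]=\max\{|\hat\nu(\phi e)|:\deg\phi\le r,\ \|\phi\|\le1\}.$$
By (1), the maximum may be restricted to polynomials $\phi$ on $V$. Hence $[e]^2$ is the sum of $\hat\nu(\phi e)^2$ over an orthonormal basis of such polynomials. It is an explicit quadratic form that depends only on the restriction of $e$ to $V$.

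**Algorithm 3: Extend moments**

1. Put $z(u)=\langle\xi,u\rangle$ and $p_0=1$. For unknown polynomials $p_1,\dots,p_D$ on $V$ of degree at most $r$, define
$$e_0=p_1-z,\qquad e_s=p_{s+1}-2zp_s+p_{s-1}\quad(1\le s<D).$$
2. Solve the least-squares problem
$$\min\ \sum_{s=0}^{D-1}[e_s]^2+\delta^2\sum_{s=1}^D\|p_s\|^2 .$$
3. Return $m_t=\hat\nu(p_t)$ for $0\le t\le D$.

*Proof of Lemma 2.* There are at most $D(\dim V+1)^r$ unknowns, which gives the running time.

Write $B=B_D$. Replacing $\xi$ by $P_{V+W}\xi$ changes $z$ neither on $V$ nor on $X$. So it changes neither the output nor the target, and we may assume $\|\xi\|\le1$.

*The optimum is small.* By reducibility, for $1\le s\le D$ there is a polynomial $p_s^*$ of degree at most $r$ and norm at most $B$ that agrees with $T_s(z)$ on $X$. The resulting residuals $e_s^*$ vanish on $X$, by the Chebyshev recurrence. They have norm at most $4B$.

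Thus $\nu(\phi e_s^*)=0$ for every $\phi$, and (1) gives $[e_s^*]\le4\sqrt{r+1}\,B\delta$. The polynomials $p_s^*\circ P_V$ are admissible, give the same values $[e_s^*]$, and have no larger norms. So the optimum is at most
$$D\,(16(r+1)+1)B^2\delta^2\le(B'\delta)^2,\qquad B':=6\sqrt{rD}\,B .$$
Consequently the minimizer satisfies
$$[e_s]\le B'\delta,\qquad\|p_s\|\le B',\qquad\|e_s\|\le4B'. \tag{9}$$

*The minimizer is accurate.* The differences $\Delta_t=p_t-T_t(z)$ satisfy $\Delta_0=0$, $\Delta_1=e_0$ and $\Delta_{s+1}=2z\Delta_s-\Delta_{s-1}+e_s$. Solving this recurrence gives the polynomial identity
$$p_t-T_t(z)=\sum_{s=0}^{t-1}U_{t-1-s}(z)\,e_s. \tag{10}$$

By reducibility again, $U_{t-1-s}(z)$ agrees on $X$ with a polynomial $\phi$ of degree at most $r$ and norm at most $DB$. Since $\deg(\phi e_s)\le2r+1$, the bounds (1) and (9) give
$$|\nu(U_{t-1-s}(z)e_s)|=|\nu(\phi e_s)|\le\|\phi\|\,[e_s]+\delta\sqrt{r+1}\,\|\phi\|\|e_s\|\le7\sqrt r\,DBB'\delta .$$
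Sum this over the terms of (10), and add $|\hat\nu(p_t)-\nu(p_t)|\le B'\delta$. We obtain
$$|m_t-\nu(T_t(z))|\le8\sqrt r\,D^2BB'\delta=48\,rD^{5/2}B^2\delta\le B^3\delta .$$
The last step uses $r\le k$, $k\ge2$ and $B\ge16k^4D^4$. ∎

## 5 Missing Proofs and Algorithms in Estimating Low-Order Moments

It remains to prove Lemma 3. Let $M_t=\int u^{\otimes t}\,d\nu_f$. This tensor vanishes for odd $t$, and $\|M_t\|_F\le1$. For $t\ge1$ we also view it as a $d\times d^{t-1}$ matrix, which has rank at most $k$.

**Algorithm 4: Estimate low-order moments**

1. For each even $t\le2r$, let $\hat M_t,\hat M_t',\hat M_t''$ be the averages of $yH_t(x)/c_t$ over three independent batches of $N$ samples.
2. Let $\hat\Gamma$ be the symmetric part of $\sum_t\hat M_t\hat M_t'^{\top}$, summed over even $t$ with $2\le t\le r+1$. Let $V$ be spanned by its top $\min(k,d)$ eigenvectors.
3. Return $V$, the tensors $P_V^{\otimes t}\hat M_t''$ for even $t\le2r$, and zero for odd $t\le2r+1$.

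*Proof of Lemma 3.* By (3), the estimates in Step 1 are unbiased. By (4), each of their errors $E$ satisfies
$$\mathbb E\langle E,A\rangle^2\le\eta^2\|A\|_F^2\quad\text{for all }A,\qquad\eta^2=2^{O(r)}\sigma^2/N .$$

*Estimating the subspace.* Let $\Gamma=\sum_tM_tM_t^\top$, summed over the same $t$ as in Step 2. Its range lies in $W$, so its rank is at most $k$.

For a fixed $d\times d^{t-1}$ matrix $Y$, summing over entries gives $\mathbb E\|EY^\top\|_F^2\le d\eta^2\|Y\|_F^2$. Apply this with $Y=M_t$. Apply it also, conditionally, with $Y$ equal to the error of the other batch, for which $\mathbb E\|Y\|_F^2\le d^t\eta^2$. We get
$$\mathbb E\|\hat\Gamma-\Gamma\|_F\le r\big(2\sqrt d\,\eta+d^{r/2+1}\eta^2\big).$$

Let $0<\theta<1$ and take $N=2^{O(r)}\sigma^2d^{r/2+1}\theta^{-2}$. Then $\eta\le\theta$, and $\|\hat\Gamma-\Gamma\|_F\le\theta$ with probability $0.99$. By Weyl's inequality, all eigenvalues of $\hat\Gamma$ after the $k$-th are then at most $\theta$. So every unit vector $v\perp V$ satisfies $v^\top\Gamma v\le2\theta$. Since the odd moments vanish, Cauchy–Schwarz gives
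$$|\nu_f(\langle v,\cdot\rangle\,p)|\le\sqrt{2\theta}\,\|p\|\qquad(\deg p\le r). \tag{11}$$

*The subspace captures the moments up to order $2r$.* Let $2\le t\le2r$, and let $A$ be a tensor of order $t-1$ with $\|A\|_F=1$. The polynomial $\langle A,u^{\otimes(t-1)}\rangle$ is bounded by $1$ on the unit ball. By reducibility, it agrees on $X$ with a polynomial of degree at most $r$ and norm at most $B_{2r}=k^{O(r)}$.

By (11), the matrix $(I-P_V)M_t$ therefore has operator norm at most $\sqrt{2\theta}\,B_{2r}$. Its rank is at most $k$. Projecting the $t$ modes of the symmetric tensor $M_t$ one at a time, we get
$$\|M_t-P_V^{\otimes t}M_t\|_F\le t\sqrt{2k\theta}\,B_{2r}.$$

*Estimating within the subspace.* The third batch is independent of $V$. Hence
$$\mathbb E\|P_V^{\otimes t}(\hat M_t''-M_t)\|_F^2\le k^t\eta^2 .$$
By Markov's inequality, with overall probability at least $19/20$, the total error of the returned tensors is at most $k^{O(r)}\sqrt\theta$. Taking $\theta=\delta^2k^{-Cr}$ for a large absolute constant $C$ makes this at most $\delta$, and gives the stated number of samples. Each sample is processed in time $(dk)^{O(r)}$. ∎
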